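# Near a Gaussian Random Point, Fixed-Degree Range Estimation is NP-Hard for Width $n^{-3/2+\delta}$ and Feasible for $n^{-3/2-\delta}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating the range of a quadratic polynomial on intervals of width $\varepsilon$ with accuracy $c\cdot\varepsilon^2$ is known to be NP-hard for small $c$, however small $\varepsilon$ is. The known hard boxes are specially placed. We ask how narrow the intervals must be for the difficulty to disappear near a typical point. We take the actual values of the $n$ inputs to be independent Gaussian variables of variance 1, and consider *all* boxes of width $\le\varepsilon$ that contain them.

For every fixed degree $d\ge2$, the answer is governed by $\kappa=n\varepsilon^{2/3}$. With high probability, the range on each of these boxes can be computed to any number of digits in time $\exp(O((\kappa+1)\log^dn))$ times a polynomial. For quadratic polynomials, it can be computed exactly in expected time $e^{7\kappa}$ times a polynomial. Conversely, for suitable quadratic polynomials, these boxes encode MAX-CUT instances of size nearly $\kappa$, even at accuracy $\varepsilon^2/20$.

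As a result, the problem is feasible with high probability for $\varepsilon\le n^{-3/2-\delta}$, and NP-hard under randomized reductions for $\varepsilon\approx n^{-3/2+\delta}$. Under the randomized Satisfiability Hypothesis, for $\varepsilon\approx n^{-s}$ with $0\le s<3/2$, the exponent $\kappa$ cannot be replaced by any smaller power of $\kappa$.

## 1 Formulation of the Problem

Let a quantity depend, through a known polynomial $f$, on $n$ inputs that have been measured with bounded errors. The measurements give a box $\mathbf x=[\underline x_1,\overline x_1]\times\dots\times[\underline x_n,\overline x_n]$ containing the vector $x^*$ of actual values. The largest length of these intervals is the *width* of the box. We want to know the range of $f$ on $\mathbf x$.

**Definition 1.** *Given a polynomial $f$ and a box $\mathbf x$, both with rational data, to* estimate the range with accuracy $\alpha$ *means to compute rational numbers that differ from $\min_{\mathbf x}f$ and $\max_{\mathbf x}f$ by at most $\alpha$.*

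This problem is NP-hard already for quadratic polynomials (see [11]). Answering a question of A. Neumaier, V. Kreinovich determined what happens as the width $\varepsilon$ tends to 0.

**Theorem** (Kreinovich [10]). *For quadratic polynomials with bounded quadratic coefficients and for sufficiently small $c>0$, asymptotic range estimation with accuracy $c\cdot\varepsilon^2$ is NP-hard. With accuracy $c\cdot\varepsilon^{2-\delta}$, it is feasible for all $c,\delta>0$.*

The hard boxes in this theorem lie next to one special point, where all partial derivatives are small. A measured object has no reason to be there. Indeed, Lakeyev and Kreinovich [12] showed that for sufficiently narrow intervals, exact range computation is almost always easy; see also [11]. That result is qualitative. This leaves the following question:

*How narrow must the intervals be, in terms of $n$, for all boxes around a typical point to be easy, whatever the polynomial? And how hard is the problem when they are wider?*

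In this question only the point $x^*$ is random. The polynomial is arbitrary. So are the measurement errors within their bounds, as is usual in interval computations. This differs from the usual smoothed analysis [4, 17], in which the coefficients are perturbed. It also differs from the probabilistic analysis in [16], which treats one function, the sample variance, on random intervals.

We answer the question for Gaussian $x^*$ and every fixed degree. The critical width is $n^{-3/2}$. Above it, the problem behaves like an NP-hard problem with $n\varepsilon^{2/3}$ variables.

## 2 Definitions and the Main Result

Throughout, $n\ge2$, the number $\varepsilon\in(0,1]$ is rational, and $L$ is the length of the input. The point $x^*$ has the distribution $N(\mu,I_n)$. Our algorithms work for every $\mu$ and do not know it. Our hardness results use $\mu=0$.

**Definition 2.** *A box with rational endpoints is* admissible *for $x^*$ if it contains $x^*$ and has width $\le\varepsilon$. The* effective dimension *is*
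$$\kappa=n\varepsilon^{2/3}.$$

All admissible boxes lie in the cube $U=x^*+[-\varepsilon,\varepsilon]^n$.

**Definition 3.** *An algorithm* works for $f$ at $x^*$ with accuracy $\alpha$ *if it estimates the range of $f$ with accuracy $\alpha$ on every admissible box. A randomized algorithm must do so with probability $\ge2/3$ on each box. The algorithm is given $f$, the box, $\varepsilon$ and $\alpha$, but not $x^*$.*

The exponent $2/3$ has a simple explanation. Suppose that the sets $\partial_if=0$ are $n$ mutually orthogonal hyperplanes through $\mu$. The $k$ hyperplanes closest to $x^*$ are at distances of order $k/n$, so their intersection is at distance about $k^{3/2}/n$. The cube $U$ reaches as far as $\varepsilon\sqrt n$. The two distances agree when $k=\kappa$.

For very narrow boxes, monotonicity is enough.

**Proposition 1.** *Let $f$ have degree $\le d$. With probability $\ge1-14\,d\,\varepsilon n^{3/2}$, the polynomial $f$ is monotonic in each variable on $U$, and its exact range on every admissible box can be computed in polynomial time.*

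With a higher power of $d$, this also follows from the derivative bounds of Kelley and Meka [9, Lemma 1.6]. Our first theorem shows that, as far as the power of $n$ is concerned, no feasible method tolerates wider boxes. Let $\mathcal Q$ be the class of quadratic polynomials whose quadratic coefficients are $0$ or $\pm1$. Let $\operatorname{cut}(G)$ be the maximum number of edges in a cut of $G$.

**Theorem 1.** *Let $\Gamma$ be a multigraph without loops or isolated vertices, with $k\le\kappa/10$ vertices and edges in total. One can construct in polynomial time a polynomial $f\in\mathcal Q$ in $n$ variables for which, with probability at least*
$$1-4k\exp\left(-\left(\frac{\kappa}{130k}\right)^3\right)$$
*over $x^*\sim N(0,I_n)$, the following holds. Given any subgraph $G$ of $\Gamma$, and $x^*$ rounded down to multiples of $\varepsilon^2/(600n^4)$, one can compute in polynomial time an admissible box $\mathbf x$ and a rational number $c$ such that*
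$$\left|\max_{\mathbf x}f-c-\frac{\varepsilon^2}{8}\operatorname{cut}(G)\right|\le\frac{\varepsilon^2}{100}.$$

The *randomized Satisfiability Hypothesis* says that for no $\gamma>0$ can a bounded-error algorithm decide satisfiability of CNF formulas of length $N$ in time $O(2^{N^{1-\gamma}})$. It is the randomized form [14] of a hypothesis of Stearns and Hunt [18].

**Corollary.** *Fix a rational $s\in[0,3/2)$ and $\rho>0$. Let $\varepsilon=1/\lceil n^s\rceil$ and $\alpha=\varepsilon^2/20$.*

1. *There is a polynomial-time constructible sequence $f_n\in\mathcal Q$ such that, unless NP = RP, no polynomial-time algorithm works for $f_n$ with accuracy $\alpha$ at a set of points of probability $\ge\rho$ for all large $n$.*
2. *Under the randomized Satisfiability Hypothesis, for no $\gamma>0$ does an algorithm with running time $\exp(O(\kappa^{1-\gamma}))\cdot L^{O(1)}$ achieve this for every $f\in\mathcal Q$.*

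The next two theorems give matching algorithms. They need no bound on the coefficients of $f$.

**Theorem 2.** *There is a deterministic algorithm that computes the exact range of every quadratic polynomial $f$ on every box. On all boxes admissible for $x^*$, its running time is at most $W_f(x^*)\cdot L^{O(1)}$, where*
$$\mathbb E\,W_f(x^*)\le e^{7\kappa}.$$
*In particular, $\mathbb E\,W_f(x^*)$ is polynomial in $n$ when $\varepsilon=O\big((\log n/n)^{3/2}\big)$.*

For higher degrees, the sets $\partial_if=0$ are curved, and they may be singular or meet in degenerate ways. Nevertheless, the effective dimension is the same up to logarithmic factors.

**Theorem 3.** *Fix $d\ge2$. There is a randomized algorithm that takes a polynomial $f$ of degree $\le d$, a box of width $\le\varepsilon$, and rationals $\varepsilon,\alpha\in(0,1]$ and $\rho\in(0,1/2]$, and has the following properties.*

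1. *It either estimates the range with accuracy $\alpha$ or reports failure. It never gives a wrong answer.*
2. *For all $f,\varepsilon,\alpha,\rho$, with probability $\ge1-\rho$ over $x^*$ and the random bits, it fails on no admissible box.*
3. *Its running time is*
$$\exp\big(O\big((\kappa+\log(1/\rho))\log^dn\big)\big)\cdot L^{O(1)}.$$
4. *For fixed $\delta>0$ and fixed integer $C\ge1$, if $\varepsilon\le n^{-3/2-\delta}$ and $\rho=\varepsilon^C$, then its running time is $L^{O(1)}$.*

Here $\alpha$ is written in binary, so the time is polynomial in the number of required digits.

Thus, for $\varepsilon=1/\lceil n^s\rceil$ with $0\le s<3/2$, and under the above hypothesis, the best running time near a typical point is $\exp(n^{1-2s/3+o(1)})$ times a polynomial. The exponent is the same for all fixed degrees $d\ge2$, and the same for accuracy $\varepsilon^2/20$ as for exponentially small error. For comparison, the proof of Proposition 1 leaves $O(\kappa^{3/2})$ non-monotonic variables on average. That bound is useless for $\varepsilon\ge n^{-1/2}$, whereas Theorem 3 saves a power of $n$ in the exponent for every $s>0$.

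The hardness results use the freedom to choose the box around $x^*$. If the box must be centered at $x^*$, Theorems 2 and 3 still apply, but we do not determine the critical width in that model.

## 3 Proofs

We will use the following estimate, which is proved at the end of this section.

**Lemma.** *Let $P(\lambda,z)\ge0$ be a polynomial on $\mathbb R^p\times\mathbb R^N$ of degree $\le\Delta$, where $\Delta\ge1$. Let*
$$Z=\{z: P(\lambda,z)=0\text{ for some }\lambda\in[-1,1]^p\}.$$
*If $\dim Z\le N-m$ with $m\ge1$, and $g$ is a Gaussian vector with covariance $I_N$, then for every $r>0$,*
$$\Pr[\operatorname{dist}(g,Z)\le r]\le(2\Delta)^p\left(\frac{7\Delta r}{\sqrt m}\right)^m.$$

The Lemma is only a tool here. We include a proof because the tube bounds of Lotz [13] and of Basu and Lerario [2] contain factors that grow with $N$, and these would spoil the exponent $2/3$. The proof combines three known ideas: counting on slices, as in the theory of Vitushkin variations [19]; rotating a Gaussian vector, as in Kane [8]; and pulling a set back by a Gaussian field, as in [1].

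**Proof of Proposition 1.** Suppose that $\partial_if$ is not identically 0 and has a zero in $U$. Then $x^*$ is within $\varepsilon\sqrt n$ of the zero set of $(\partial_if)^2$. By the Lemma with $p=0$, $m=1$ and $\Delta=2d$, this has probability $\le14d\varepsilon\sqrt n$.

If this happens for no $i$, then each partial derivative has a constant sign on $U$. These signs can be found at any point of the box, and they determine the two vertices where $f$ attains its minimum and maximum. ∎

**Proof of Theorem 1.** We represent each vertex and each edge of $\Gamma$ by many candidate variables. The derivative of $f$ with respect to one of the candidates will be small, and measurement errors in auxiliary variables will make it exactly 0.

*The polynomial.* Call the vertices and edges of $\Gamma$ its *elements*. For an element $u$, let $\nu_u\ge1$ be the number of elements incident with it. Then $\sum_u\nu_u\le4k$. Put
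$$\ell=\lfloor n/(5k)\rfloor\ge2,\qquad w=\varepsilon/2,\qquad R=\ell^2w/8.$$
Give $u$ the variables $z_{u,1},\dots,z_{u,\ell}$, with sum $Z_u$, and the variables $y_{u,1},\dots,y_{u,\ell\nu_u}$, with sum $Y_u$. This uses at most $5k\ell\le n$ variables; the others do not occur in $f$. Denote the ends of an edge $e$ by $e^+$ and $e^-$. Define $o_{u,i}=\nu_u\ell w\,(i-\ell/2)$ and
$$f=\sum_eZ_e(Z_{e^+}-Z_{e^-})+\sum_u\Big((Z_u+R+1)Y_u-\sum_{i=1}^{\ell}o_{u,i}z_{u,i}\Big).$$
Then $f\in\mathcal Q$, and
$$\frac{\partial f}{\partial z_{u,i}}=\phi_u+Y_u-o_{u,i},\qquad\frac{\partial f}{\partial y_{u,j}}=Z_u+R+1,$$
where $\phi_u$ is a signed sum of the $\nu_u$ quantities $Z_{u'}$ with $u'$ incident with $u$.

*The good points.* Call $x^*$ good if $|Z_u(x^*)|\le R/2$ and $|Y_u(x^*)|\le\nu_uR/2$ for all $u$. Each of these $2k$ inequalities fails with probability at most $2\exp(-R^2/(8\ell))$. Since $\ell\ge n/(10k)$,
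$$\frac{R^2}{8\ell}=\frac{\ell^3\varepsilon^2}{2048}\ge\left(\frac{\kappa}{130k}\right)^3.$$
This gives the stated probability.

Let $x^*$ be good, and let $q$ be $x^*$ rounded down to multiples of $\omega=\varepsilon^2/(600n^4)$. Since $n\omega\le R/2$, we have $|Z_u(q)|\le R$ and $|Y_u(q)|\le\nu_uR$.

*The box.* Call all vertices of $\Gamma$ and all edges of $G$ *active*. Put $Z_u^0=Z_u(q)+w/2$ for active $u$, and $Z_u^0=Z_u(q)$ otherwise. Let $\phi_u^0$ be the value of $\phi_u$ for these sums. Then
$$|\phi_u^0+Y_u(q)|\le\nu_u(2R+w/2)\le\nu_u\ell^2w/2.$$
The intervals $[o_{u,i}-\nu_u\ell w,\;o_{u,i}]$, $1\le i\le\ell$, cover $[-\nu_u\ell^2w/2,\;\nu_u\ell^2w/2]$. So for each active $u$ we can find an index $i(u)$ and a rational $b_u\in[0,w]$ with
$$\phi_u^0+Y_u(q)+\ell\nu_ub_u=o_{u,i(u)}.\tag{1}$$
Let $\mathbf x^0$ be the box with lower corner $q$ in which, for each active $u$, the interval of $z_{u,i(u)}$ has length $w$ and the intervals of all $y_{u,j}$ have length $b_u$. All other intervals have length 0.

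On $\mathbf x^0$ we have $Z_u+R+1>0$. Hence, to maximize $f$, we may put all variables $y_{u,j}$ at their upper endpoints. Let $t_u\in[-w/2,w/2]$ be the deviation of $z_{u,i(u)}$ from the midpoint of its interval. By (1), the terms of $f$ that are linear in $t$ vanish, so
$$f=c+\sum_{e\in G}t_e(t_{e^+}-t_{e^-})$$
with an easily computed constant $c$.

Maximizing over the edge variables gives $c+\frac w2\sum_{e\in G}|t_{e^+}-t_{e^-}|$. This function is convex, so its maximum is attained when all vertex variables equal $\pm w/2$. Therefore
$$\max_{\mathbf x^0}f=c+\frac{w^2}2\operatorname{cut}(G)=c+\frac{\varepsilon^2}8\operatorname{cut}(G).$$

Finally, obtain $\mathbf x$ from $\mathbf x^0$ by raising every upper endpoint by $\omega$. This box is admissible. On it, $|Z_u|\le R+n$ and $|Y_u|\le\nu_uR+n$. Since $R\le n^2$, $\nu_u\le n$ and $|o_{u,i}|\le n^3$, all partial derivatives of $f$ are at most $6n^3$ in absolute value. So the maximum increases by at most $6n^4\omega=\varepsilon^2/100$. ∎

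**Proof of the Corollary.** Here $\kappa=\Theta(n^{1-2s/3})$. Suppose that an algorithm works at a set of points of probability $\ge\rho$, and that the exceptional probability in Theorem 1 is at most $\rho/4$.

We can sample the rounded point $q$ in polynomial time, up to total variation distance $\rho/4$. With probability $\ge\rho/2$, it is the rounding of a good point at which the algorithm works. In this case, since $1/20+1/100<1/16$, we can compute $\operatorname{cut}(G)$ for every subgraph $G$ of $\Gamma$. If the algorithm is randomized, we take the median of repeated runs.

These values also produce a maximum cut. Go through the edges of $G$, deleting an edge whenever this does not decrease the value. Each remaining edge then lies in every maximum cut of the remaining graph. So the remaining graph is bipartite and has $\operatorname{cut}(G)$ edges.

A bipartite subgraph can be verified. Hence $O(1/\rho)$ independent samples of $q$ give an algorithm with one-sided error for deciding whether $\operatorname{cut}(G)$ reaches a given number.

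For part 1, let $f_n$ correspond to the complete graph on $\lfloor\kappa^{1/3}\rfloor$ vertices, for large $n$. Then $k\le\kappa^{2/3}$, and the exceptional probability tends to 0. Every simple graph occurs as a subgraph for some $n$ polynomial in its size, and MAX-CUT is NP-hard for simple graphs [6].

For part 2, we may assume that $\gamma<1$ is rational. The standard reduction through not-all-equal satisfiability [15, Chapter 9] turns a CNF formula of length $N$ into a MAX-CUT instance on a multigraph $\Gamma$ with $k=O(N)$ elements. Choose $n$ so that $\kappa=\Theta(k^{1+\gamma})$. Again the exceptional probability tends to 0. We then decide satisfiability in time $\exp(O(N^{1-\gamma^2}))$, contrary to the hypothesis. ∎

**Proof of Theorem 2.** The functions $g_i=\partial_if$ are affine. We enumerate their sign vectors, as is done for quadratic forms of low rank (see, e.g., [7]). Let $W_f(x^*)$ be the number of vectors in $\{-,0,+\}^n$ that occur as the signs of $(g_1,\dots,g_n)$ on $U$.

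*The algorithm.* List the sign vectors that occur on $\mathbf x$ by extending them one coordinate at a time, testing each extension by linear programming. For an admissible box, at most $W_f(x^*)$ prefixes of each length occur.

For each sign vector $\sigma$ found, consider the polytope of all $x\in\mathbf x$ such that

- $x_i=\overline x_i$ if $\sigma_i=+$;
- $x_i=\underline x_i$ if $\sigma_i=-$;
- $g_i(x)=0$ if $\sigma_i=0$.

A maximum point of $f$ lies in the polytope of its own sign vector. Moreover, $f$ is constant on each polytope, since for any two of its points,
$$f(x')-f(x)=\left\langle\nabla f\left(\tfrac{x+x'}2\right),\,x'-x\right\rangle=0.$$
So we obtain the maximum by evaluating $f$ at one point of each non-empty polytope. For the minimum, we exchange the endpoints.

*The number of sign vectors.* For an affine subspace $E$, let $W_j(E)$ be the number of sign vectors of $g_1,\dots,g_j$ on $U\cap E$. If $g_j$ is constant on $E$, then $W_j(E)=W_{j-1}(E)$. Otherwise
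$$W_j(E)\le W_{j-1}(E)+2W_{j-1}(E\cap\{g_j=0\}).$$
Indeed, $g_j$ splits a convex cell into at most three parts, and it splits the cell only if it vanishes somewhere in it.

By induction, $W_f(x^*)\le\sum_S2^{|S|}$. The sum is over the sets $S$ for which the gradients of the $g_i$, $i\in S$, are linearly independent and their common zero set meets $U$.

For $|S|=m\ge1$, this zero set is an affine subspace of codimension $m$. The $m$-dimensional Gaussian density is at most $(2\pi)^{-m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So the subspace is within $\varepsilon\sqrt n$ of $x^*$ with probability at most $(e\varepsilon^2n/m)^{m/2}$.

Put $A=2^{2/3}e\kappa$. Using $\binom nm\le(en/m)^m$, we get
$$\mathbb E\,W_f(x^*)\le1+\sum_{m\ge1}\left(\frac Am\right)^{3m/2}\le\left(\sum_{m\ge0}\frac{A^m}{m!}\right)^{3/2}=e^{3A/2}\le e^{7\kappa}.\qquad∎$$

**Proof of Theorem 3.** It suffices to estimate the maximum with failure probability $\le\rho$. We can then apply this to $f$ and $-f$, with $\rho/2$ in place of $\rho$.

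The idea is to find a short list of low-dimensional faces of the box that contains a maximum point. These faces are determined by the sign vectors of the gradient. Finding the sign vectors is again an optimization problem, of lower degree and with a few extra parameters. So we can use recursion on the degree.

We use the following fact [3, Chapter 13]. For $N$ rational polynomials of degree $\le d$ in $q$ variables, all realizable sign vectors can be listed in time $N^{q+1}d^{O(q)}$ times a polynomial in their bit length. With bisection, this also lets us estimate the maximum of $f$ on a face with $q$ free coordinates.

*Step 1: parameters.* Put $p_1=0$. For $l=1,\dots,d$, let $m_l$ be the least positive integer with
$$(20dn^2)^{p_l}\left(272\,d\,\varepsilon\left(\frac n{m_l}\right)^{3/2}\right)^{m_l}\le\frac\rho d,\tag{2}$$
and put $k_l=p_l+m_l$ and $p_{l+1}=p_l+k_l$. Write $p=p_{d+1}$. If some $k_l$ exceeds $n$, we apply the above fact to the whole box, in time $n^{O(p)}L^{O(1)}$. From now on, assume that all $k_l\le n$.

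Put
$$\eta_1=\frac{\alpha}{2n},\qquad\tau_l=\frac{\varepsilon\eta_l}4,\qquad\eta_{l+1}=\frac{\tau_l}n.$$
Let $K$ be the least power of two with $K\ge2/\varepsilon$. Choose vectors $a^{(1)},\dots,a^{(d)}\in\mathbb R^n$ with independent coordinates, where $a^{(l)}_j$ is uniform on $\{\eta_li/K:0\le i<K\}$.

On $\mathbf x$, the function $\langle a^{(1)},x\rangle$ varies by at most $\alpha/2$, and $\langle a^{(l+1)},x\rangle$ varies by at most $\tau_l$.

*Step 2: the recursion.* A *node of level $l$*, $1\le l\le d$, is a tuple $(S_1,\dots,S_{l-1})$ of subsets of $\{1,\dots,n\}$ with $|S_i|=k_i$. For $l<d$, its children are obtained by appending a set of size $k_l$.

Let $\Lambda\cong[-1,1]^{p_l}$ be the set of tuples $\lambda=(v_1,\dots,v_{l-1})$ with $v_i\in[-1,1]^n$ supported in $S_i$. With $D_v=\sum_jv_j\partial_j$, define
$$h(\lambda,x)=D_{v_1}\cdots D_{v_{l-1}}f(x),\qquad G(\lambda,x)=\nabla_xh(\lambda,x)+a^{(l)}.$$
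The components of $G$ have total degree $\le d-1$. At level $d$, they do not depend on $x$.

Call $(\lambda,x)\in\Lambda\times\mathbf x$ *stationary* if $\langle G(\lambda,x),x'-x\rangle\le0$ for all $x'\in\mathbf x$. In what follows, we count 0 as positive. A vector $\sigma\in\{\pm1\}^n$ *indicates* the vertex of $\mathbf x$ with $x_j=\overline x_j$ for $\sigma_j=1$ and $x_j=\underline x_j$ for $\sigma_j=-1$.

A node of level $l$ is processed as follows.

1. If $l=d$, let $\mathcal F$ consist of one vertex of $\mathbf x$. Otherwise, let $\mathcal F$ be the union of the lists of faces returned by the children.
2. For each $F\in\mathcal F$, list the sign vectors of the polynomials $G_j$ and $G_j\pm2\tau_l$ on $\Lambda\times F$. If at some point at least $k_l$ components satisfy $|G_j|\le2\tau_l$, stop the whole algorithm and report failure.
3. For each sign vector $\sigma$ of $G$ found, return all faces obtained from the vertex indicated by $\sigma$ by freeing $\min(2k_l,n)$ coordinates.

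The algorithm estimates, with accuracy $\alpha/2$, the maximum of $f$ over the faces returned by the root.

*Step 3: correctness.* Assume that no failure is reported. We show, by downward induction on $l$, that at every node:

(A) at each point of $\Lambda\times\mathbf x$, fewer than $k_l$ components satisfy $|G_j|\le\tau_l$;

(B) if $(\lambda,x)$ is stationary, then $x$ lies on a returned face.

First let $l<d$. Fix $\lambda\in\Lambda$ and a set $J\subseteq\{1,\dots,n\}\times\{\pm1\}$. Let
$$\Phi(x)=\min\big(\{0\}\cup\{\sigma G_j(\lambda,x):(j,\sigma)\in J\}\big),$$
and let $\hat x$ maximize $\Phi(x)+\langle a^{(l+1)},x\rangle$ on $\mathbf x$. Then $\Phi(\hat x)\ge\max_{\mathbf x}\Phi-\tau_l$. We claim:

(∗) If the terms attaining the minimum at $\hat x$ involve at most $k_l$ indices $j$, then $\hat x$ lies on a face in $\mathcal F$.

To see this, note that for every $x'\in\mathbf x$, the directional derivative of the maximized function at $\hat x$ along $x'-\hat x$ is at most 0. This derivative is the minimum of the derivatives of the attaining terms, plus $\langle a^{(l+1)},x'-\hat x\rangle$. By the minimax theorem, one convex combination of the attaining terms works for all $x'$.

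In other words, there is a vector $v$ with $\|v\|_1\le1$, supported in a set $S$ of size $k_l$, such that
$$\Big\langle\sum_jv_j\nabla_xG_j(\lambda,\hat x)+a^{(l+1)},\;x'-\hat x\Big\rangle\le0\quad\text{for all }x'\in\mathbf x.$$
Since $\sum_jv_j\nabla_xG_j=\nabla_xD_vh$, the point $((\lambda,v),\hat x)$ is stationary for the child obtained by appending $S$. Property (B) for this child gives (∗).

For $l=d$, the function $\Phi$ is constant, and we take $\hat x$ to be the vertex in $\mathcal F$. Both the inequality for $\Phi(\hat x)$ and (∗) then hold trivially.

To prove (A), suppose that $|G_j(\lambda,x)|\le\tau_l$ for all $j$ in a set $S$ of size $k_l$. Take $J=S\times\{\pm1\}$, so that $\Phi=-\max_{j\in S}|G_j|$. By (∗), $\hat x$ lies on a face in $\mathcal F$. Also, $\Phi(\hat x)\ge-2\tau_l$. So failure would have been reported, a contradiction.

To prove (B), let $(\lambda,x)$ be stationary, and let $\sigma$ be the sign vector of $G(\lambda,x)$. The point $x$ agrees with the vertex indicated by $\sigma$ in every coordinate where $G_j(\lambda,x)\ne0$. By (A), there are fewer than $k_l$ exceptions.

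Take $J=\{(j,\sigma_j):1\le j\le n\}$. Then $\Phi(x)=0$, so $-\tau_l\le\Phi(\hat x)\le0$. Every index attaining the minimum at $\hat x$ therefore has $|G_j(\lambda,\hat x)|\le\tau_l$. By (A) and (∗), $\hat x$ lies on a face in $\mathcal F$, so the sign vector $\hat\sigma$ of $G(\lambda,\hat x)$ is found.

Since $\sigma_jG_j(\lambda,\hat x)\ge-\tau_l$ for all $j$, the vectors $\sigma$ and $\hat\sigma$ can differ only where $|G_j(\lambda,\hat x)|\le\tau_l$. By (A), this again excludes fewer than $k_l$ coordinates. Hence $x$ differs from the vertex indicated by $\hat\sigma$ in fewer than $2k_l$ coordinates, which proves (B).

At the root, $G=\nabla f+a^{(1)}$. A maximum point of $f(x)+\langle a^{(1)},x\rangle$ is stationary, so it lies on a returned face. The value of $f$ at this point is within $\alpha/2$ of $\max_{\mathbf x}f$. This proves part 1.

*Step 4: probability of failure.* Suppose that the algorithm fails on some admissible box. Then there are a node of some level $l$ and a set $S$ of size $k_l$ such that
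$$|G_j(\lambda,x)|\le2\tau_l\ \text{ for all }j\in S,\quad\text{for some }(\lambda,x)\in\Lambda\times U.\tag{3}$$
This event does not depend on the box. Fix the node and $S$.

Write $a^{(l)}_j=\eta_l\lfloor Ku_j\rfloor/K$, where the $u_j$ are independent and uniform on $[0,1)$. Then (3) implies
$$\left|u_j+\frac{\partial_jh(\lambda,x)}{\eta_l}\right|\le\frac{2\tau_l}{\eta_l}+\frac1K\le\varepsilon\qquad(j\in S).$$
So the point $(x^*,u_S)\in\mathbb R^{n+k_l}$ is within distance $\varepsilon\sqrt{2n}$ of the set
$$Z=\Big\{(x,z):\ \sum_{j\in S}\big(\eta_lz_j+\partial_jh(\lambda,x)\big)^2=0\ \text{ for some }\lambda\in\Lambda\Big\}.$$

This set is not random, because $h$ does not involve the vectors $a^{(i)}$. It is a polynomial image of $\Lambda\times\mathbb R^n$, so its dimension is at most $n+p_l=(n+k_l)-m_l$.

The uniform density on $[0,1)$ is at most $\sqrt{2\pi e}<5$ times the standard Gaussian density. By the Lemma with $\Delta=2d$, the probability of (3) is at most
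$$5^{k_l}(4d)^{p_l}\left(14d\varepsilon\sqrt{2n/m_l}\right)^{m_l}\le(20d)^{p_l}\left(100d\varepsilon\sqrt{n/m_l}\right)^{m_l}.$$
The number of choices of the node and of $S$ is at most
$$n^{p_l}\binom n{p_l+m_l}\le n^{2p_l}(en/m_l)^{m_l}.$$
Since $100e<272$, inequality (2) shows that level $l$ contributes at most $\rho/d$. This proves part 2.

*Step 5: running time.* There are $n^{O(p)}$ nodes. Each enumeration of sign vectors involves $O(n)$ polynomials, including those that define $\Lambda\times F$, in at most $2p$ variables. The bit lengths are polynomial in $L$. From one level to the next, the number of faces grows by a factor $n^{O(p)}$. As $d$ is fixed, the total time is $n^{O(p)}L^{O(1)}$.

The second bracket in (2) equals $272d(\kappa/m_l)^{3/2}$, which is at most $1/2$ once $m_l\ge(544d)^{2/3}\kappa$. Hence $m_l=O(\kappa+p_l\log n+\log(1/\rho))$. By induction,
$$p=O\big((\kappa+\log(1/\rho))\log^{d-1}n\big),$$
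which gives part 3.

Now let $\varepsilon\le n^{-3/2-\delta}$, and put $\delta'=\delta/(3/2+\delta)$. Then $\varepsilon n^{3/2}\le\varepsilon^{\delta'}$, so the second bracket in (2) is at most $\varepsilon^{\delta'}$ once $m_l\ge(272d)^{2/3}$. Both $20dn^2$ and $d/\rho$ are bounded by fixed powers of $1/\varepsilon$. By induction, all $m_l$ are bounded by a constant depending only on $d$, $\delta$ and $C$. This gives part 4. ∎

**Proof of the Lemma.** By translation, we may assume that $g$ is centered. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with measure normalized to 1. For a large integer $M$, let $I=\{1,\dots,m\}\times\{1,\dots,M\}$, viewed as $m$ blocks of $M$ indices. A subset $T\subseteq I$ has *type* $(j_1,\dots,j_m)$ if it has $j_b$ elements in block $b$. We write $j=j_1+\dots+j_m$.

*Step 1: an inequality on the torus.* Let $Q(\psi,t)$ be a real trigonometric polynomial on $\mathbb T^p\times\mathbb T^I$. Assume that its frequency vectors $(\nu_0,\nu_1,\dots,\nu_m)\in\mathbb Z^p\times(\mathbb Z^M)^m$ satisfy
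$$\|\nu_0\|_1+\sum_{b=1}^m\|\nu_b\|_\infty\le\Delta.\tag{4}$$
Fix $\tau>0$ and $0<\theta<\pi$. Let $\beta_T$ be the measure of the set of $w\in\mathbb T^{I\setminus T}$ for which $\min_{\psi,t_T}Q(\psi,t_T,w)<2\tau$. We claim that
$$\operatorname{meas}\Big\{c\in\mathbb T^I:\min_{\psi,\ \|t-c\|_\infty\le\theta}Q(\psi,t)<\tau\Big\}\le\sum_{T\subseteq I}\Big(\frac\theta\pi\Big)^j(2\Delta)^{p+j}j_1!\cdots j_m!\;\beta_T.\tag{5}$$

Add to $Q$ a linear combination of the sines and cosines of the individual variables. Choose it so small that the result $Q'$ satisfies $|Q'-Q|<\tau/2$. Condition (4) is preserved. For almost every choice of the added coefficients, the following holds for every $T$ and almost every $w$:

- all critical points of $Q'(\cdot,\cdot,w)$ on $\mathbb T^p\times\mathbb T^T$ are non-degenerate;
- at each of them, $\partial Q'/\partial t_i\ne0$ for all $i\notin T$.

For fixed $T$ and $w$, the first property follows from Sard's theorem. The second holds because the coefficients of $\sin t_i$ and $\cos t_i$ with $i\notin T$ do not affect the finitely many critical points. Fubini's theorem then exchanges the quantifiers. Fix such a $Q'$.

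The critical point equations are Laurent polynomials in $p+j$ complex exponentials. Their exponents lie in the convex body $B\subset\mathbb R^{p+j}$ defined by (4). By the Kushnirenko–Bernstein theorem [5], they have at most $(p+j)!\operatorname{vol}B$ isolated solutions. The body $B$ is $\Delta$ times the unit ball of an $\ell_1$-sum of $p$ segments and cubes of dimensions $j_1,\dots,j_m$. So this bound equals $(2\Delta)^{p+j}j_1!\cdots j_m!$.

Now let $c$ belong to the set in (5), and minimize $Q'$ over all $\psi$ and all $t$ with $\|t-c\|_\infty\le\theta$. At a minimum point, $Q<2\tau$. Let $T$ be the set of coordinates with $|t_i-c_i|<\theta$. The remaining coordinates form a vector $w=c_{I\setminus T}+\theta\sigma$, with $\sigma_i=\pm1$.

The pair $(\psi,t_T)$ is a critical point of $Q'(\cdot,\cdot,w)$. For almost every $c$, the above two properties hold for $w$, and so
$$\sigma_i=-\operatorname{sign}(\partial Q'/\partial t_i)\qquad(i\notin T).$$
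Thus $w$ and the critical point determine $\sigma$, and they confine $c_T$ to a set of measure $(\theta/\pi)^j$.

For each $T$ and $\sigma$, change variables from $c_{I\setminus T}$ to $w$ and integrate. When we sum over $\sigma$, each critical point is counted at most once. This proves (5).

*Step 2: a stationary random field.* Let $g_{b,J}$, for $1\le b\le m$ and $J\subseteq\{1,\dots,M\}$, be independent standard Gaussian vectors in $\mathbb R^N$. Put
$$\xi(t)=\frac1{\sqrt m}\sum_{b,J}g_{b,J}\prod_{i\in J}\sin t_{b,i}\prod_{i\notin J}\cos t_{b,i}.$$
The coordinates of $\xi$ are independent Gaussian fields, each with covariance
$$\frac1m\sum_b\prod_i\cos(t_{b,i}-t'_{b,i}).$$
So the law of $\xi$ is invariant under translations, and $\xi(0)$ is a standard Gaussian vector. The function $Q(\psi,t)=P(\cos\psi_1,\dots,\cos\psi_p,\xi(t))$ satisfies (4).

Choose
$$\theta=\sqrt{\frac\pi2}\,\frac r{M\sqrt m},\qquad q=\frac{2\Delta M\theta}\pi=\sqrt{\frac2\pi}\,\frac{\Delta r}{\sqrt m}.$$
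By translation invariance, $\mathbb E\beta_T$ is the probability that $Q<2\tau$ somewhere on $\mathbb T^p\times\mathbb T^T\times\{0\}$. By the covariance formula, it depends only on $\tau$ and the type of $T$, and not on $M$. Denote it by $\beta_{j_1,\dots,j_m}(\tau)$.

There are at most $M^j/(j_1!\cdots j_m!)$ sets of each type. Taking expectations in (5), and using translation invariance on the left as well, we get for all large $M$
$$\Pr\Big[\min_{\psi,\ \|t\|_\infty\le\theta}Q(\psi,t)<\tau\Big]\le(2\Delta)^p\sum_{j_1,\dots,j_m\ge0}q^j\,\beta_{j_1,\dots,j_m}(\tau).\tag{6}$$

*Step 3: the limit $M\to\infty$.* Condition on the vectors $g_{b,\emptyset}$, and suppose that $\operatorname{dist}(\xi(0),Z)\le r$. The set $Z$ is closed, so $\xi(0)+u\in Z$ for some $u$ with $\|u\|\le r$. If $u=0$, the event in (6) holds. Otherwise, put
$$t_{b,i}=\theta\,\frac{\|u\|}r\operatorname{sign}\langle g_{b,\{i\}},u\rangle.$$
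As $M\to\infty$, we have $M\theta^2\to0$. The terms of $\xi(t)$ then behave as follows.

- The sum of the terms with $J=\emptyset$ tends to $\xi(0)$.
- The sum of the terms with $|J|=1$ tends to $u$ in probability. This follows from the law of large numbers and the identity $\mathbb E[g\operatorname{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u/\|u\|$.
- Given $t$, the sum of the remaining terms is a centered Gaussian vector. Its coordinates have variance at most $(1+\theta^2)^M-1$, which tends to 0.

So $\xi(t)\to\xi(0)+u\in Z$ in probability, and the conditional probability of the event in (6) tends to 1. By Fatou's lemma, the right-hand side of (6) bounds $\Pr[\operatorname{dist}(g,Z)\le r]$ for every $\tau>0$.

*Step 4: the limit $\tau\to0$.* Let $j<m$. By compactness, $\beta_{j_1,\dots,j_m}(\tau)$ tends to the probability that $\xi(\mathbb T^T\times\{0\})$ meets $Z$. We show that this probability is 0.

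Near a point $t_0$ of this $j$-dimensional torus, write $\xi(t)=\chi(t)\xi(t_0)+\zeta(t)$. Here the covariance $\chi(t)$ is positive near $t_0$, and $\zeta$ is independent of $\xi(t_0)$. Given $\zeta$, the inclusion $\xi(t)\in Z$ forces $\xi(t_0)$ to be one of the points $(z-\zeta(t))/\chi(t)$ with $z\in Z$.

These points form a smooth image of a finite union of manifolds of dimension at most $N-m+j<N$. This is a set of measure 0. Finitely many such neighborhoods cover the torus, so the probability is 0.

Only the terms with $j\ge m$ remain in (6), and in them we use $\beta\le1$. For each such $j$, the number of types is
$$\binom{j+m-1}{m-1}\le\frac{4^j}2.$$
If $8q\le1$, we obtain
$$\Pr[\operatorname{dist}(g,Z)\le r]\le(2\Delta)^p\cdot\frac12\sum_{j\ge m}(4q)^j\le(2\Delta)^p(8q)^m.$$
If $8q>1$, the last bound is trivial. Since $8q\le7\Delta r/\sqrt m$, the Lemma follows. ∎

## References

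[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

[2] S. Basu and A. Lerario, "Hausdorff approximations and volume of tubes of singular algebraic sets", arXiv:2104.05053.

[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[4] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing*, 2006, Vol. 35, pp. 855–881.

[5] D. N. Bernstein, "The number of roots of a system of equations", *Functional Analysis and Its Applications*, 1975, Vol. 9, pp. 183–185.

[6] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems", *Theoretical Computer Science*, 1976, Vol. 1, pp. 237–267.

[7] M. Hladík, M. Černý, and M. Rada, "A new polynomially solvable class of quadratic optimization problems with box constraints", *Optimization Letters*, 2021, Vol. 15.

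[8] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions", *Computational Complexity*, 2011, Vol. 20, pp. 389–412.

[9] Z. Kelley and R. Meka, "Random restrictions and PRGs for PTFs in Gaussian space", arXiv:2103.14134.

[10] V. Kreinovich, "Range estimation is NP-hard for $\varepsilon^2$ accuracy and feasible for $\varepsilon^{2-\delta}$", *Reliable Computing*, 2002, Vol. 8, No. 6, pp. 481–491.

[11] V. Kreinovich, A. Lakeyev, J. Rohn, and P. Kahl, *Computational Complexity and Feasibility of Data Processing and Interval Computations*, Kluwer, Dordrecht, 1998.

[12] A. V. Lakeyev and V. Kreinovich, "If input intervals are small enough, then interval computations are almost always easy", *Reliable Computing*, 1995, Supplement (Extended Abstracts of APIC'95).

[13] M. Lotz, "On the volume of tubular neighborhoods of real algebraic varieties", arXiv:1210.3742.

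[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is dead, long live SH", arXiv:2611.02650.

[15] C. H. Papadimitriou, *Computational Complexity*, Addison-Wesley, 1994.

[16] M. Rada, M. Černý, and O. Sokol, "The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with high probability", arXiv preprint, 2019.

[17] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM*, 2004, Vol. 51, pp. 385–463.

[18] R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems", *Mathematical Systems Theory*, 1990, Vol. 23, pp. 209–225.

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, Vol. 1834, Springer, Berlin, 2004.
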